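\documentclass[final,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\biboptions{comma,round}
\begin{document}

\begin{frontmatter}

\title{On a Tuning-Free Test of Location whose Chi-Square Inflation Factor is Minimax at All Small Contamination Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust divergence based tests carry a tuning parameter that trades efficiency at the model for a small chi-square inflation factor under contamination. We remove this trade-off for symmetric location models with known scale that satisfy two shape conditions, among them the normal and the logistic. We construct one explicit location functional that uses no tuning parameter and no kernel smoothing. Its estimator is fully efficient and has breakdown point $1/2$. Simultaneously for all $\epsilon\le\epsilon_0$, its largest asymptotic variance under arbitrary, possibly asymmetric, $\epsilon$-contamination equals Huber's minimax bound. No equivariant estimator does better, even with $\epsilon$ known. Here $\epsilon_0>0$ depends on the model and can be taken to be $0.05$ for the normal. As in the definition of the inflation factor, the quantity being estimated and tested is the value of the functional. Among distributions at which its clipping points are unique, the resulting studentized test is asymptotically maximin against contiguous shifts at every one of these contamination levels.
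\end{abstract}

\end{frontmatter}

\section{Introduction}

A test meant for real data has two duties. It should lose nothing to the likelihood ratio test (LRT) when the model is right, and it should remain stable when some of the observations come from elsewhere. Most robust tests compromise between the two through a tuning parameter. The density power divergence tests of \citet{Basu2013} and the $S$-divergence tests (SDT) of \citet{Ghosh2015} are typical. They insert the minimum density power divergence estimator (MDPDE) of \citet{Basu1998} into a divergence, and the best value of its parameter $\beta$ depends on the unknown amount of contamination.

Let $X_1,\ldots,X_n$ be a random sample from $G$, and let the model densities be $f_\theta(x)=f(x-\theta)$. Suppose that, for some unknown $\theta$ and $\epsilon$, the distribution $G$ lies in
$$
\cP_\epsilon(\theta)=\{(1-\epsilon)F_\theta+\epsilon H:\ H\mbox{ arbitrary}\}.
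$$
Since $G$ does not determine $\theta$, we follow \citet{Lindsay1994} and \citet[Section 3.3]{Ghosh2015} in choosing a Fisher consistent functional $T$ and testing
\begin{equation}
H_0:T(G)=\theta_0\quad\mbox{against}\quad H_1:T(G)\ne\theta_0.
\label{EQ:hyp}
\end{equation}
If the estimator of $T(G)$ is asymptotically normal, the null limit of the SDT is $c(G)\chi^2_1$. The \emph{chi-square inflation factor} $c(G)$ is a constant multiple of the asymptotic variance of the estimator. It determines how liberal the test is when calibrated at the model, and how much power remains after a correct calibration. We ask how small its maximum over $\cP_\epsilon(\theta)$ can be made when $\epsilon$ is unknown.

The benchmark is due to \citet{Huber1964}. For known $\epsilon$ and symmetric $H$, the minimax variance is $1/I(\epsilon)$, where $I(\epsilon)$ is the least Fisher information in the neighborhood. His two assumptions have been relaxed separately. Under symmetry, the data can choose the trimming proportion \citep{Jaeckel1971} or the whole score function \citep{Stone1975,Beran1978}. Asymmetric contamination of a known size has been studied for particular classes of estimators by \citet{Collins1976,Collins1986} and \citet{Fraiman2001}. In other directions, \citet{Rieder2008} measure the cost of tuning to a wrong radius, and \citet{Roy2026} optimize over a family of divergences at a prescribed breakdown point. The estimators of \citet{Lindsay1994} and \citet{Gervini2002} are robust and fully efficient, but come with no minimax guarantee on the variance away from the model.

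Dropping both assumptions creates a new difficulty. Under symmetry all clipping levels estimate the same quantity, so the level can be estimated at no first order cost. Without symmetry they estimate different quantities, and the noise in a data driven level enters the variance.

In this paper we construct a functional $T$ for which the contribution of this noise vanishes. The density $f$ is positive and symmetric, and its score $u=-f'/f$ satisfies the following conditions.
\begin{itemize}
\item[(F1)] $u$ is twice continuously differentiable, $u'>0$, and $u'$ is nonincreasing on $[0,\infty)$.
\item[(F2)] $u^2-2u'$ is a convex function of $u$.
\end{itemize}
The normal, logistic and hyperbolic secant models qualify; see \ref{App}. Our main result is that, for some $\epsilon_0=\epsilon_0(f)>0$, the variance $V(G)$ associated with $T$ satisfies
$$
\max_{G\in\cP_\epsilon(\theta)}V(G)=\frac1{I(\epsilon)}\qquad\mbox{for all }\epsilon\in[0,\epsilon_0].
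$$
For the normal model we may take $\epsilon_0=0.05$. In this range, not knowing $\epsilon$ and not having symmetry together cost nothing in worst case variance. We know of no earlier procedure with this simultaneous property. The result concerns inference on $T(G)$. Confidence sets that must cover $\theta$ itself do pay for an unknown $\epsilon$ \citep{Diakonikolas2026}.

Section \ref{SEC:test} defines the statistic and derives its asymptotic distribution. Section \ref{SEC:robust} proves the main result and its consequences for level and power. The normal mean is treated in Section \ref{SEC:normal}. Section \ref{SEC:tuning} compares the procedure with tuned ones, and Section \ref{SEC:conclusion} concludes.

\section{A Test Statistic without Tuning Parameters}
\label{SEC:test}

Write $\bar G=1-G$. For $s>0$ put
$$
m(s)=\frac{f(s)}{u(s)}-\bar F(s),\qquad q(s)=\frac1{1+2m(s)},\qquad \tau(s)=q(s)\frac{f(s)}{u(s)}.
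$$
As verified in \ref{App},
\begin{equation}
m'=-\frac{fu'}{u^2},\quad -\frac{m'}{m}\ge u,\quad \frac12-\tau=q\Big(F-\frac12\Big),\quad
\kappa:=-\frac{\tau'}{\tau}=u+(1-2\tau)\frac{u'}{u}.
\label{EQ:facts}
\end{equation}
The function $q$ increases from $0$ to $1$, while $\tau$ decreases from $1/2$ to $0$ at least exponentially fast.

For $0<\epsilon<1$ define $k=k(\epsilon)$ by $q(k)=1-\epsilon$, and let $k(0)=\infty$. Huber's least favorable distribution $F^*_\epsilon$ has density $(1-\epsilon)f(x)$ on $[-k,k]$ and $(1-\epsilon)f(k)e^{-u(k)(|x|-k)}$ elsewhere. With the notation
$$
\psi_{l,r}(x)=u\big(\max\{-l,\min(x,r)\}\big),
$$
its score is $\psi_{k,k}$, and its Fisher information is $I(\epsilon)=(1-\epsilon)\int_{-k}^ku'f$. Its mass to the right of $k$ is $\tau(k)$. Thus the graph of $\tau$ records the clipping points and tail masses of all the least favorable distributions. Let $R$ be the symmetric distribution with $\bar R=\tau$ on $(0,\infty)$.

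We clip each tail of the data where it crosses this graph. Choosing a cut-off by comparing an empirical tail with a reference tail is an idea of \citet{Gervini2002}. What matters here is the reference $R$ and the variational form of the rule. For $s\in[0,\infty]$ and real $t$, define
\begin{align*}
M_+(s;t,G)&=\int_0^s\{\tau(v)-\bar G(t+v)\}u'(v)\,dv,\\
M_-(s;t,G)&=\int_0^s\{\tau(v)-G(t-v)\}u'(v)\,dv,\\
\Psi_G(t)&=\max_sM_+(s;t,G)-\max_sM_-(s;t,G).
\end{align*}
The maxima exist because $M_\pm$ are continuous maps from $[0,\infty]$ to $[-\infty,\infty)$. We define $T(G)$ as the midpoint of the zero set of $\Psi_G$. The estimator is $\hat\theta=T(G_n)$, where $G_n$ is the empirical distribution.

We allow $G$ to put mass less than $1/2$ at each of $\pm\infty$, and weak convergence will refer to $[-\infty,\infty]$. This only enlarges $\cP_\epsilon(\theta)$, and makes it compact. From now on $\epsilon<1/2$.

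\begin{theorem}
\label{THM:basic}
Assume (F1).
\begin{itemize}
\item[(i)] The zero set of $\Psi_G$ is a nonempty compact interval, lying within a distance $K_f$ of the set of medians of $G$, where $K_f$ depends only on $f$. Thus $T$ has breakdown point $1/2$. It is equivariant under translations and reflections, and nondecreasing in the stochastic order.
\item[(ii)] If $G\in\cP_\epsilon(\theta)$, the zero is unique and the common value of the two maxima there is positive.
\end{itemize}
\end{theorem}

\begin{proof}
The maximum of $M_+$ is nondecreasing in $t$, that of $M_-$ is nonincreasing, and both are Lipschitz with constant $u'(0)$. As $\tau<1/2$, we can define $K_f$ by $u(K_f)=2\int_0^\infty\tau u'$. Let $t$ exceed the largest median by more than $K_f$. Then $\bar G(t)<1/2$, so $\max M_+>0$, whereas
$$
M_-(s;t,G)\le\int_0^s\tau u'-\tfrac12u(\min\{s,K_f\})\le0.
$$
Hence $\Psi_G(t)>0$. The other side is symmetric. Equivariance is immediate, and making $G$ stochastically larger lowers $\Psi_G$. This proves (i).

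By (\ref{EQ:facts}), $1-2\tau(s)=o(s)$ as $s\to0$. If $G\in\cP_\epsilon(\theta)$, the mass of $[t-s,t+s]$ is at least a positive multiple of $s$. So $M_++M_->0$ for small $s$, and both maxima are positive at any zero. Since $G$ charges every interval, the maximum of $M_+$ is strictly increasing in $t$ once it is positive. The zero is therefore unique.
\end{proof}

Translate so that $T(G)=0$. We call $(l,r)$ a \emph{contact pair} of $G$ if $l$ maximizes $M_-(\cdot;0,G)$ and $r$ maximizes $M_+(\cdot;0,G)$. We call $G$ \emph{regular} if it has only one contact pair. When $l,r>0$, the one-sided derivatives at the maxima give
\begin{equation}
P_G(X\ge r)=\tau(r),\qquad P_G(X\le-l)=\tau(l),
\label{EQ:contact}
\end{equation}
and show that $G$ has no atom at these points. This includes $r=\infty$, since an atom there would make $M_+$ eventually decreasing, and likewise $l=\infty$.

For any distribution $H$ and $l,r\in[0,\infty]$ let
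$$
D(H;l,r)=u'(l)-\tau(l)u'(l)-\tau(r)u'(r)+\int_{-l}^r\bar Hu''.
$$
At a contact pair with $l,r>0$, integration by parts and (\ref{EQ:contact}) give $D(G;l,r)=\int_{(-l,r)}u'\,dG$. We put
\begin{equation}
V(G)=\sup\left\{\frac{\Var_G\psi_{l,r}}{D(G;l,r)^2}:\ (l,r)\mbox{ is a contact pair of }G\right\},
\label{EQ:V}
\end{equation}
and extend $V$ by translation invariance.

For example, take $G=F^*_\epsilon$. On $(0,k)$ we have $\tau-\bar G=(1-\epsilon-q)(F-\frac12)>0$. Beyond $k$ we have $\tau<\bar G$, because $\kappa>u(k)$ there. So $F^*_\epsilon$ is regular, with contact pair $(k,k)$ and
\begin{equation}
V(F^*_\epsilon)=1/I(\epsilon).
\label{EQ:LF}
\end{equation}
This includes the model itself, whose contact pair is $(\infty,\infty)$.

We need one continuity lemma. Put $K_n=(\log n)^2$.

\begin{lemma}
\label{LEM:cont}
Assume (F1), and let $H_n\to G\in\cP_\epsilon(\theta)$ weakly. Then $T(H_n)\to T(G)$. Translate so that all these values are zero. Suppose that $l_n$ and $r_n$ maximize $M_-(\cdot;0,H_n)$ and $M_+(\cdot;0,H_n)$ to within $\delta_n$, where either $\delta_n=0$, or $\delta_n=n^{-1/4}$ and $l_n,r_n\le K_n$. Then
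\begin{equation}
\lim_{K\to\infty}\limsup_{n\to\infty}\int_{[-l_n,r_n]\setminus[-K,K]}(H_n\bar H_n)^{1/2}u'=0.
\label{EQ:tail}
\end{equation}
If also $(l_n,r_n)\to(l,r)$, then $(l,r)$ is a contact pair of $G$, and
$$
D(H_n;l_n,r_n)\to D(G;l,r),\qquad \Var_{H_n}\psi_{l_n,r_n}\to\Var_G\psi_{l,r}<\infty.
$$
\end{lemma}

\begin{proof}
Let $t_n\to t$ and $s_n\to s$. If $s<\infty$, then $M_\pm(s_n;t_n,H_n)\to M_\pm(s;t,G)$ by bounded convergence. If $s=\infty$, the upper limit is at most $M_\pm(\infty;t,G)$, because $M_\pm$ can rise by at most $\int_K^\infty\tau u'$ beyond $K$. Thus the maxima converge, and limits of approximate maximizers are maximizers. Since $\Psi_G$ is monotone with a unique zero, $T(H_n)\to T(G)$.

For an integer $j\le r_n$, approximate maximality gives $\int_j^{r_n}\bar H_nu'\le\int_j^\infty\tau u'+\delta_n$. By the Cauchy--Schwarz inequality,
$$
\int_j^{\min(j+1,r_n)}\bar H_n^{1/2}u'\le u'(0)^{1/2}\Big\{\Big(\int_j^\infty\tau u'\Big)^{1/2}+\delta_n^{1/2}\Big\}.
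$$
The first term decays exponentially in $j$, and $K_n\delta_n^{1/2}\to0$. Summing over $j$ and treating the left tail in the same way proves (\ref{EQ:tail}).

The centered version of $\psi_{l,r}(X)$ under $H$ is $\int_{-l}^r\{1(X>x)-\bar H(x)\}u'(x)dx$. By Minkowski's inequality, the integral in (\ref{EQ:tail}) bounds the $L_2$ norm of the contribution from outside $[-K,K]$. The variance of the remaining part converges by weak convergence. Finally, $D$ converges because $u''$ is integrable.
\end{proof}

The next theorem shows that $V(G)$ is the asymptotic variance at a regular $G$ and an upper bound for it otherwise. The sampling distribution may change with $n$. Let $Z$ denote a standard normal variable.

\begin{theorem}
\label{THM:asymp}
Assume (F1). Let the sample be drawn from $H_n$, where $H_n\to G\in\cP_\epsilon(\theta)$ weakly, and put $W_n=\sqrt n\{\hat\theta-T(H_n)\}$.
\begin{itemize}
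\item[(i)] $W_n$ is tight. Each of its limit laws is the law of $h(Z)$ for a nondecreasing $h$ with Lipschitz constant at most $V(G)^{1/2}$. In particular it has variance at most $V(G)$.
\item[(ii)] If $G$ is regular, then $W_n\to N(0,V(G))$ in distribution and $V(G_n)\to V(G)$ in probability.
\item[(iii)] If $H_n=F_\theta$, then $W_n=n^{-1/2}\sum_iu(X_i-\theta)/I(0)+o_P(1)$, so $\hat\theta$ is fully efficient.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $T(H_n)=T(G)=0$. Let $\mathcal R_n$ be the set of $s\le K_n$ at which $M_+(s;0,H_n)$ is within $n^{-1/4}$ of its maximum, and define $\mathcal L_n$ likewise from $M_-$. Maxima and minima over $l$ and $r$ below refer to these sets. By Lemma \ref{LEM:cont}, for large $n$ both sets are bounded away from zero, and so is $D_n(l,r)=D(H_n;l,r)$ on their product. The lemma also gives
$$
\sigma_n^2:=\max_{l,r}\frac{\Var_{H_n}\psi_{l,r}}{D_n(l,r)^2}\le V(G)+o(1).
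$$

Let $t=z/\sqrt n$ with $z$ in a bounded set. Restricting $s$ to $[0,K_n-1]$ changes the maxima of $M_\pm$ by $o(n^{-1/2})$. For $s\le K_n+1$, replacing $(0,H_n)$ by $(t,G_n)$ and moving $s$ by at most $|t|$ changes $M_\pm$ by $O_P(K_nn^{-1/2})=o_P(n^{-1/4})$. Hence, uniformly in $z$,
$$
\Psi_{G_n}(t)=\max_r\min_l\{M_+(r-t;t,G_n)-M_-(l+t;t,G_n)\}+o_P(n^{-1/2}).
$$
The expression in braces equals
$$
\int_{l+t}^{r-t}\tau u'+u(l+t)-\int_{-l}^r\bar G_n(x)u'(x-t)\,dx.
$$
Since $u''$ is integrable and $u'$ and $\tau$ are uniformly continuous, its derivative in $t$ is $D_n(l,r)+o_P(1)$, uniformly in $l$, $r$ and $z$. Therefore
\begin{equation}
\sqrt n\,\Psi_{G_n}(z/\sqrt n)=\max_r\min_l\{\mu_n(l,r)-Z_n(l,r)+zD_n(l,r)\}+o_P(1),
\label{EQ:expand}
\end{equation}
where
$$
Z_n(l,r)=\sqrt n\int\psi_{l,r}\,d(G_n-H_n),\quad \mu_n(l,r)=\sqrt n\{M_+(r;0,H_n)-M_-(l;0,H_n)\}.
$$
The quantity $\mu_n$ is nonrandom, and $\max_r\min_l\mu_n\to0$.

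Write $\sqrt n(G_n-H_n)=\alpha_n(H_n)$, where $\alpha_n$ is a uniform empirical process. We may construct it so that it converges uniformly, in probability, to a Brownian bridge $\mathbb B$. Put $\tilde Z_n(l,r)=-\int_{-l}^r\mathbb B(H_n)u'$. Both $E|\alpha_n(v)|$ and $E|\mathbb B(v)|$ are at most $\{v(1-v)\}^{1/2}$. Applying (\ref{EQ:tail}) to the largest elements of $\mathcal L_n$ and $\mathcal R_n$ gives $\max|Z_n-\tilde Z_n|=o_P(1)$ and $\max|\tilde Z_n|=O_P(1)$.

The leading term of (\ref{EQ:expand}) is thus $O_P(1)$ at $z=0$, and it increases in $z$ at a rate bounded away from zero. As $\Psi_{G_n}$ is monotone, $W_n$ is tight and
$$
W_n=\tilde W_n+o_P(1),\qquad \tilde W_n=\min_r\max_l\frac{\tilde Z_n(l,r)-\mu_n(l,r)}{D_n(l,r)}.
$$
Each ratio is an affine function of $\mathbb B$ with variance at most $\sigma_n^2$. Shifting $\mathbb B$ by a Cameron--Martin vector of norm $z$ therefore changes $\tilde W_n$ by at most $\sigma_nz$. The Gaussian isoperimetric inequality \citep{Borell1975} now yields
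$$
P(\tilde W_n\le w+\sigma_nz)\ge\Phi\big[\Phi^{-1}\{P(\tilde W_n\le w)\}+z\big],\qquad z\ge0.
$$
So the quantile function of $\tilde W_n$, composed with $\Phi$, is $\sigma_n$-Lipschitz. Part (i) follows from the Arzel\`a--Ascoli theorem.

If $G$ has the single contact pair $(l,r)$, then $D_n$ converges uniformly to $D(G;l,r)$. Also $Z_n$ converges uniformly in probability to $-\int_{-l}^r\mathbb B(G)u'$, which is normal with variance $\Var_G\psi_{l,r}$. Then (\ref{EQ:expand}) gives the normal limit. Lemma \ref{LEM:cont}, applied to $G_n$ with $\delta_n=0$, gives the consistency of $V(G_n)$. For (iii), take $l=r=\infty$ and note that $n^{-1/2}\sum_iu(X_i)=-\int\alpha_n(F)u'$ has the same limit in probability as $Z_n$.
\end{proof}

Our test statistic is the SDT with $\hat\theta$ in place of the MDPDE,
$$
\xi_n=2nS_{(\gamma,\lambda)}(f_{\hat\theta},f_{\theta_0}).
$$
The only property of the $S$-divergence that we use is the expansion
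$$
2S_{(\gamma,\lambda)}(f_\theta,f_{\theta_0})=A_\gamma(\theta-\theta_0)^2\{1+o(1)\},\qquad A_\gamma=(1+\gamma)\int u^2f^{1+\gamma};
$$
see \citet[Theorem 2.1]{Ghosh2015}. By Theorem \ref{THM:asymp}, at a regular $G\in\cP_\epsilon(\theta)$ with $T(G)=\theta_0$,
$$
\xi_n\ \mathop{\rightarrow}^{\mathcal D}\ c(G)\chi_1^2,\qquad c(G)=A_\gamma V(G).
$$
At the model, $I(0)\xi_n/A_\gamma$ is asymptotically equivalent to the score statistic, and so has the local power of the LRT.

\section{Robustness Properties of the Test}
\label{SEC:robust}

\subsection{The Chi-Square Inflation Factor}

\begin{theorem}
\label{THM:main}
Assume (F1) and (F2). There is $\epsilon_0=\epsilon_0(f)>0$ such that, for every $\theta$ and every $\epsilon\in[0,\epsilon_0]$,
$$
\max_{G\in\cP_\epsilon(\theta)}V(G)=\frac1{I(\epsilon)}.
$$
If the maximum is restricted to $G$ symmetric about $\theta$, the equality holds for every $\epsilon<1/2$.
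\end{theorem}

In view of (\ref{EQ:LF}), only the upper bound for $\epsilon>0$ needs proof. Define
$$
\Lambda(G;l,r)=2\int_{(-l,r)}u'\,dG-\Var_G\psi_{l,r}.
$$
Since $2D-I\le D^2/I$, it suffices to show that $\Lambda(G;l,r)\ge I(\epsilon)$ at every contact pair, once $G$ is translated so that $T(G)=0$.

We first reduce arbitrary contamination to a one parameter family. Write $p=1-\epsilon$, let $\wedge_y$ be the point mass at $y$, and put
$$
Q_\eta=pF_\theta+(\tfrac\epsilon2+\eta)\wedge_{\infty}+(\tfrac\epsilon2-\eta)\wedge_{-\infty},\qquad|\eta|\le\epsilon/2.
$$
Any $G\in\cP_\epsilon(\theta)$ lies stochastically between $Q_{-\epsilon/2}$ and $Q_{\epsilon/2}$. As $T$ is monotone and continuous, $T(G)=T(Q_\eta)$ for some $\eta$.

\begin{lemma}
\label{LEM:compare}
Assume (F1) and (F2). Let $G\in\cP_\epsilon(\theta)$ and $T(G)=T(Q_\eta)=0$, and let $(l_0,r_0)$ be the contact pair of $Q_\eta$ with the smallest entries. Suppose that $\tau(l_0),\tau(r_0)\le1/3$, or that $l_0=r_0$. Then every contact pair $(l,r)$ of $G$ satisfies
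$$
\Lambda(G;l,r)\ge\Lambda(Q_\eta;l_0,r_0).
$$
\end{lemma}

\begin{proof}
Let $U$ be the common maximum of $M_\pm(\cdot)=M_\pm(\cdot;0,G)$. Put $Y(x)=U-M_+(x)$ for $x\ge0$ and $Y(x)=U-M_-(-x)$ for $x\le0$. Then $Y\ge0$, $Y(-l)=Y(r)=0$, and $Y'=(R-G)u'$ almost everywhere. Define $Y_\eta$ in the same way from $Q_\eta$.

By (\ref{EQ:contact}), $G$ and $R$ give the same mass to each clipped tail. They also give $\psi_{l,r}$ the same mean, because
\begin{equation}
E_R\psi_{l,r}-E_G\psi_{l,r}=M_+(r)-M_-(l)=0.
\label{EQ:mean}
\end{equation}
Consequently,
$$
\Lambda(G;l,r)-\Lambda(R;l,r)=\int_{(-l,r)}(u^2-2u')\,d(R-G).
$$
By (F2) and symmetry there is a nonnegative measure $\nu$, depending only on $f$, such that
$$
(u^2-2u')(x)=-2u'(0)+\int_{z>0}\{u(x)-u(z)\}_+\nu(dz)+\int_{z<0}\{u(z)-u(x)\}_+\nu(dz).
$$
For $0<z<r$,
$$
\int_{(-l,r)}\{u(x)-u(z)\}_+\,d(R-G)(x)=\int_z^r(\tau-\bar G)u'=Y(z),
$$
and similarly for $-l<z<0$. Tonelli's theorem, applied to $R$ and $G$ separately, gives
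\begin{equation}
\Lambda(G;l,r)=\Lambda(R;l,r)+\int_{(-l,r)}Y\,d\nu.
\label{EQ:identity}
\end{equation}
The same identity holds for $Q_\eta$ at $(l_0,r_0)$. We compare the two terms in turn.

The function $Y-Y_\eta$ has derivative $(Q_\eta-G)u'$. On the real line $Q_\eta-G$ is nonincreasing, since $G-pF_\theta$ is a nonnegative measure. So $Y-Y_\eta$ first rises and then falls, and its infimum over an interval is approached at an endpoint. At $-l_0$ and $r_0$ we have $Y_\eta=0\le Y$. Hence $Y\ge Y_\eta>0$ on $(-l_0,r_0)$. It follows that $l\ge l_0$ and $r\ge r_0$, and that the integral in (\ref{EQ:identity}) is at least its counterpart for $Q_\eta$.

It remains to show that $\Lambda(R;l,r)\ge\Lambda(R;l_0,r_0)$. By (\ref{EQ:facts}),
$$
\frac{\partial}{\partial r}\Lambda(R;l,r)=2u'(r)\tau(r)\Big[\{1-2\tau(r)\}\frac{u'(r)}{u(r)}+E_R\psi_{l,r}\Big].
$$
Since $\kappa\ge u$, we have $E_R\psi_{l,r}\ge-\int_r^\infty\tau u'\ge-\tau(r)u'(r)/u(r)$. The derivative is therefore nonnegative when $\tau(r)\le1/3$, and the same holds for $l$.

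If instead $l_0=r_0$, use the lower bound $\Lambda(R;l,r)-(E_R\psi_{l,r})^2$. It is exact at $(l_0,r_0)$. Its derivative is the one displayed without the term $E_R\psi_{l,r}$, so it increases in $r$, and likewise in $l$.
\end{proof}

We now study $Q_\eta$. By reflection we may take $\eta\ge0$. Translate so that $T(Q_\eta)=0$ and $\theta=-b$; monotonicity of $T$ gives $b\ge0$. Note that $p\,m(k)=\epsilon/2$, and put
$$
a(s)=p\{m(s)-m(k)\},\qquad d(s)=\tau(s)-p\bar F(s)-\tfrac\epsilon2.
$$
By (\ref{EQ:facts}), $d=(p-q)(F-\frac12)=(1-2\tau)a$. Both $a$ and $d$ are positive on $(0,k)$ and negative beyond $k$, and $a$ is decreasing. The functions $M_\pm$ of $Q_\eta$ satisfy
\begin{equation}
\begin{aligned}
M_+'(s)/u'(s)&=d(s)-\eta+p\{F(s+b)-F(s)\},\\
M_-'(s)/u'(s)&=d(s)+\eta-p\{F(s)-F(s-b)\}.
\end{aligned}
\label{EQ:deriv}
\end{equation}
For $\eta=0$ we get $b=0$ and the single contact pair $(k,k)$. Moreover $\Lambda(Q_0;k,k)=I(\epsilon)$, because $Q_0$ agrees with $F_\epsilon^*$ on $(-k,k)$ and has the same tail masses.

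\begin{lemma}
\label{LEM:bias}
Assume (F1) and $0<\eta\le\epsilon/2$. Every contact pair of $Q_\eta$ has $r<\infty$ and $r\le l$. Moreover $p\{F(b)-\frac12\}\ge\eta$, and
\begin{equation}
p\int_0^k\{F(s+b)-F(s-b)\}u'(s)\,ds\le\eta\Big[2u(k)+\int_k^\infty\Big\{\frac{m(s)}{m(k)}+2\tau(s)\Big\}u'(s)\,ds\Big].
\label{EQ:bias}
\end{equation}
\end{lemma}

\begin{proof}
The atom at $\infty$ forces $r<\infty$. The function $N=M_+-M_-$ satisfies $N(0)=0$ and $N(r)\ge0\ge N(l)$. Its derivative is $u'(s)$ times
$$
p\{F(s+b)-F(s-b)\}-2\eta,
$$
which is nonincreasing in $s$. As $N(r)\ge0$, this factor is nonnegative at $s=0$, which is the lower bound on $b$. Thus $b>0$ and the factor is strictly decreasing. So $N>0$ on $(0,r)$, and $l\ge r$.

If $l<k$, then $N(k)\le0$, which implies (\ref{EQ:bias}). If $l\ge k$, then $M_+(k)\le M_-(l)$ and (\ref{EQ:deriv}) give $N(k)\le\int_k^l(d+\eta)u'$. For $s\ge k$, the inequality $\eta\le p\,m(k)$ gives
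$$
d(s)+\eta\le\eta-\eta\{1-2\tau(s)\}\Big\{1-\frac{m(s)}{m(k)}\Big\}\le\eta\Big\{\frac{m(s)}{m(k)}+2\tau(s)\Big\},
$$
and (\ref{EQ:bias}) follows again.
\end{proof}

To evaluate $\Lambda$ at $Q_\eta$, introduce
$$
J(l,r)=p\int(2\psi_{l,r}'-\psi_{l,r}^2)f-(\tfrac\epsilon2+\eta)u(r)^2-(\tfrac\epsilon2-\eta)u(l)^2.
$$
The last term is absent when $\eta=\epsilon/2$, which is the only case in which $l$ can be infinite. We have $J(k,k)=I(\epsilon)$, and the partial derivatives in $r$ and $l$ are $2uu'(a-\eta)$ and $2uu'(a+\eta)$. Hence
\begin{equation}
J(l,r)-I(\epsilon)=2\int_r^k(\eta-a)uu'+2\int_k^l(\eta+a)uu'.
\label{EQ:J}
\end{equation}
Thus clipping the heavier tail earlier and the lighter tail later produces a gain. We show that this gain exceeds the loss caused by the shift $b$.

\begin{proof}[Proof of Theorem \ref{THM:main}]
If $G$ is symmetric about $\theta$, apply Lemma \ref{LEM:compare} with $\eta=0$. For general $G$, the lemma leaves us to prove that, for small $\epsilon$ and $0<\eta\le\epsilon/2$, every contact pair of $Q_\eta$ has $\tau(r)\le1/3$ and $\Lambda(Q_\eta;l,r)\ge I(\epsilon)$.

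All limits below are as $\epsilon\to0$, uniformly in $\eta$ and in the contact pair. By Lemma \ref{LEM:cont}, applied with limit $F$, we have $b\to0$ and $l,r\to\infty$. In particular $\tau(r)\to0$.

\emph{The size of the shift.} The left side of (\ref{EQ:bias}) is at least a positive constant times $b$. By (\ref{EQ:facts}), the integral on the right is at most $2u'(0)/u(k)$. Hence $b=O(\eta u(k))$.

The equation $M_+'(r)=0$ gives $a(r)\le\eta/\{1-2\tau(r)\}\le2\eta$, so $m(r)\le3m(k)$. Since $-m'/m\ge u$, this implies $k-r\le(\log3)/u(r)$, and so $u(k)=O(u(r))$. Therefore
$$
b=O(\eta u(r)),\qquad bf(r-b)=o(\eta).
$$

\emph{The contact points.} Inserting these bounds in (\ref{EQ:deriv}) and using $l\ge r$, we obtain $a(r)=\eta\{1+o(1)\}$ and, if $l<\infty$, $a(l)=-\eta\{1+o(1)\}$. Thus $r<k<l$. For finite $l$, (\ref{EQ:deriv}) also gives $\{1-2\tau(l)\}|a(l)|\le\eta$, whence $|a(l)|-\eta\le4\eta\tau(l)$.

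\emph{The gain.} The function $w=u^3/f$ is increasing, and $uu'\,ds=-(w/p)\,da$. In the first integral of (\ref{EQ:J}), $w$ is at least $w(r)$, and it is larger where $\eta-a$ is positive than where it is negative. The first term of (\ref{EQ:J}) is therefore at least
$$
\frac{w(r)}p\big[\eta^2-\{a(r)-\eta\}^2\big]\ge\tfrac12w(r)\eta^2.
$$
If $l=\infty$, then $\eta+a=pm\ge0$ and the second term is nonnegative. Otherwise, as $\tau\le f/u$, it is at least
$$
-\frac{w(l)}p\{4\eta\tau(l)\}^2\ge-\frac{16}pf(l)u(l)\eta^2=-o(\eta^2).
$$

\emph{The loss.} Let $\chi(x)=\psi_{l,r}(x-b)$. Bounding the variance by the second moment shows that $\Lambda(Q_\eta;l,r)$ is at least the expression defining $J(l,r)$, with $\chi$ in place of $\psi_{l,r}$. Integration by parts gives
$$
\int(2\chi'-\chi^2)f=I(0)-\int(\chi-u)^2f,
$$
and the same holds for $\psi_{l,r}$. Outside $(-l,r+b)$ the two functions agree, and inside it $|\chi-u|\le u'(0)b$. Hence
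$$
\Lambda(Q_\eta;l,r)\ge J(l,r)-u'(0)^2b^2\ge I(\epsilon)+\eta^2\Big\{\frac{u(r)^3}{2f(r)}-O(u(r)^2)\Big\}.
$$
The last term is positive for small $\epsilon$, because $u(r)/f(r)\to\infty$.
\end{proof}

The bound holds uniformly in the sampling distribution, whether regular or not, and it cannot be improved.

\begin{corollary}
\label{COR:uniform}
Assume (F1) and (F2).
\begin{itemize}
\item[(i)] Let the sample be drawn from any $H_n\in\cP_{\epsilon_n}(\theta_n)$ with $\epsilon_n\le\epsilon_0$. Then $\sqrt{nI(\epsilon_n)}\{\hat\theta-T(H_n)\}$ is tight. Every limit law is that of $h(Z)$ with $h$ nondecreasing and $1$-Lipschitz, and so has variance at most one.
\item[(ii)] Let $\tilde\theta_n$ be any translation equivariant estimator, possibly depending on $\epsilon$, and let $c_n$ be constants. Every limit law of $\sqrt{nI(\epsilon)}(\tilde\theta_n-c_n)$ under $F^*_\epsilon$ has variance at least one.
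\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $\theta_n=0$ and pass to a subsequence on which $\epsilon_n\to\epsilon$ and $H_n\to G\in\cP_\epsilon(0)$. Apply Theorems \ref{THM:asymp} and \ref{THM:main}, noting that $I$ is continuous.

Part (ii) is classical. The shifts of $F^*_\epsilon$ form a locally asymptotically normal family with information $I(\epsilon)$. By equivariance and the convolution theorem \citep[Theorem 8.8]{Vaart1998}, each limit law is the convolution of $N(0,1)$ with another distribution.
\end{proof}

\subsection{Level and Power under Contamination}

Consider the test of (\ref{EQ:hyp}) that rejects when
\begin{equation}
\xi_n>A_\gamma V(G_n)\chi^2_{1,\alpha},
\label{EQ:test}
\end{equation}
where $\chi^2_{1,\alpha}$ is the upper $\alpha$ quantile of $\chi_1^2$. It does not involve $\epsilon$. Write $\pi_\alpha(\delta)=P\{(Z+\sqrt\delta)^2>\chi^2_{1,\alpha}\}$.

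\begin{theorem}
\label{THM:power}
Assume (F1) and (F2), and let $\epsilon\le\epsilon_0$.
\begin{itemize}
\item[(i)] Let $G\in\cP_\epsilon(\theta)$ be regular, with $T(G)=\theta_0$. The test (\ref{EQ:test}) has asymptotic level $\alpha$ at $G$. Its limiting power at $G(\cdot-\Delta/\sqrt n)$ is
$$
\pi_\alpha(\Delta^2/V(G))\ge\pi_\alpha(\Delta^2I(\epsilon)).
$$
\item[(ii)] Let $G=F^*_\epsilon(\cdot-\theta_0)$. For any test with asymptotic level at most $\alpha$ at $G$, the smaller of its powers at $G(\cdot\pm\Delta/\sqrt n)$ has upper limit at most $\pi_\alpha(\Delta^2I(\epsilon))$.
\end{itemize}
Thus, among regular distributions, (\ref{EQ:test}) is asymptotically maximin against contiguous shifts for all $\epsilon\le\epsilon_0$ and all $\Delta$ at once.
\end{theorem}

\begin{proof}
Shifting the data adds $\Delta$ to $\sqrt n(\hat\theta-\theta_0)$ and leaves $V(G_n)$ unchanged. So (i) follows from Theorems \ref{THM:asymp}(ii) and \ref{THM:main}.

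For (ii), any limiting power function is the power function of a test based on one observation from $N(\Delta\sqrt{I(\epsilon)},1)$ \citep[Theorem 15.1]{Vaart1998}. By the Neyman--Pearson lemma, the symmetric two-sided test maximizes the average of the powers at $\pm\Delta$.
\end{proof}

\section{An Illustration: The Normal Mean with Known Variance}
\label{SEC:normal}

Let $f=\phi$, so that $u(x)=x$. Suppose that $(l,r)$ is a contact pair of the sample with $l,r>0$. By (\ref{EQ:contact}), $i=n\tau(l)$ and $j=n\tau(r)$ are integers, and (\ref{EQ:mean}) gives
$$
\hat\theta=\frac1{n-i-j}\Big\{\sum_{v=i+1}^{n-j}X_{(v)}-n\int_{-l}^rx\,dR(x)\Big\}.
$$
The estimator is thus a trimmed mean. The data choose its two trimming numbers separately, and the integral corrects for their being unequal. In this model the range of Theorem \ref{THM:main} can be made explicit.

\begin{theorem}
\label{THM:normal}
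For the normal model, Theorem \ref{THM:main}, Corollary \ref{COR:uniform} and Theorem \ref{THM:power} hold with $\epsilon_0=0.05$. For $0<\epsilon\le0.05$ and $G\in\cP_\epsilon(\theta)$ we also have $|T(G)-\theta|\le1.48\,\epsilon\,k(\epsilon)$.
\end{theorem}

\begin{proof}
As before, consider a contact pair $(l,r)$ of $Q_\eta$ with $0<\eta\le\epsilon/2$. We shall show that
\begin{equation}
r>1,\qquad r+b\le k\le l-b,\qquad a(r)\le\eta,\qquad a(l)\ge-\eta.
\label{EQ:goal}
\end{equation}
These inequalities suffice. Indeed $\psi_{l,r}(x-b)+b=\psi_{l-b,r+b}(x)$, and adding a constant does not change a variance, so $\Lambda(Q_\eta;l,r)\ge J(l-b,r+b)$. By (\ref{EQ:goal}), both integrals in (\ref{EQ:J}) are nonnegative at $(l-b,r+b)$. Finally $\tau(l)\le\tau(r)<\tau(1)<1/3$, so Lemma \ref{LEM:compare} applies.

Put $\rho=-\tau'=\kappa\tau$. We use the following values, obtained from normal tables:
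\begin{gather*}
m(1.39)=0.0270,\quad m(1.40)=0.0262,\quad q(1)=0.8572,\quad\tau(1)=0.2074,\\
\tau(1.28)=0.1279,\quad\tau(1.39)=0.1036,\quad\rho(1.28)=0.2381,\quad\phi(1.03)=0.2347.
\end{gather*}
Since $m(k)=\epsilon/(2p)\le1/38$, we have $k>1.39$. The function $-m'=\phi/s^2$ has logarithmic derivative $-(s+2/s)\le-2\sqrt2$, so $-m'/m\ge2\sqrt2$. Hence $sm(s)$ and $s^2m(s)$ decrease for $s\ge1.39$. As $\eta\le m(k)$ and $m(1.4)<1/38$,
$$
k\eta\le1.4/38,\qquad k^2\eta\le1.96/38.
$$
For $s\ge1.28$ we have $\kappa\ge s+0.744/s\ge1.86$ and $\kappa'=1+2\tau-(1-2\tau)^2/s^2\le1.26$. Therefore $(\log\rho)'=\kappa'/\kappa-\kappa<-1$ on this range.

\emph{Step 1: the shift.} The right side of (\ref{EQ:bias}) is at most
$$
\eta\Big\{2k+\frac1{2\sqrt2}+\frac{2\tau(1.39)}{1.86}\Big\}\le2.336\,k\eta<0.087.
$$
The left side equals $p\int_0^bP(|Z+v|<k)\,dv$. For $v\le0.12$ the probability is at least $\Phi(1.51)+\Phi(1.27)-1>0.832$. So the left side is at least $0.79\min(b,0.12)$. It follows that $b<0.12$, and then that
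$$
b\le2.96\,k\eta<0.11,\qquad kb<0.153.
$$
Taking $\eta=\epsilon/2$ and using the monotonicity of $T$ proves the bias bound. The functions $k\rho(k-0.11)$ and $k\phi(k-0.36)$ decrease for $k\ge1.39$. Evaluating them at $1.39$ gives
\begin{equation}
b\rho(k-0.11)<0.99\,\eta,\qquad b\phi(k-0.36)<0.97\,\eta.
\label{EQ:small}
\end{equation}
In the other direction, Lemma \ref{LEM:bias} gives $pb\ge\eta/\phi(0)>2.5\,\eta$.

\emph{Step 2: the right contact point.} Let $0<s\le1$. Then
$$
d(s)\ge\{0.95-q(1)\}\{\Phi(1)-\tfrac12\}s>0.031s.
$$
By Lemma \ref{LEM:bias},
$$
p\{\Phi(s+b)-\Phi(s)\}\ge e^{-s^2/2-sb}\,p\{\Phi(b)-\tfrac12\}\ge\eta(1-0.61s).
$$
As $0.61\eta<0.016$, (\ref{EQ:deriv}) gives $M_+'>0$ on $(0,1]$. Thus $r>1$.

For $s\ge k-b$, (\ref{EQ:small}) gives
$$
M_+'(s)=d(s+b)-\eta+\int_s^{s+b}\rho<0.
$$
Hence $r+b\le k$. Now $\tau(r)\le\phi(r)$, so
$$
p\{\Phi(r+b)-\Phi(r)\}\ge pb\,e^{-kb}\phi(r)\ge2\eta\tau(r).
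$$
The equation $M_+'(r)=0$ then yields $\{1-2\tau(r)\}a(r)\le\{1-2\tau(r)\}\eta$, that is, $a(r)\le\eta$. This implies $m(r)\le2m(k)$, so $k-r\le(\log2)/(2\sqrt2)<0.25$ and $r-b>k-0.36$.

\emph{Step 3: the left contact point.} On $[r,k]$, (\ref{EQ:deriv}) and (\ref{EQ:small}) give $M_-'\ge\eta-b\phi(k-0.36)>0$. On $[k,k+b]$ they give
$$
M_-'(s)=d(s-b)+\eta-\int_{s-b}^s\rho>0.
$$
Since $l\ge r$, it follows that $l>k+b$. If $l=\infty$, then $\eta=\epsilon/2$ and $a(l)=-\eta$. Otherwise
$$
p\{\Phi(l)-\Phi(l-b)\}\ge pb\,\phi(l)\ge2\eta\tau(l),
$$
and $M_-'(l)=0$ yields $a(l)\ge-\eta$. This proves (\ref{EQ:goal}).
\end{proof}

\section{On the Absence of a Tuning Parameter}
\label{SEC:tuning}

The parameters $\gamma$ and $\lambda$ cancel to first order in (\ref{EQ:test}), and no counterpart of $\beta$ remains. An M-estimator with a fixed odd score $\psi$ cannot have the property in Theorem \ref{THM:main}. Its asymptotic variance at $F^*_\epsilon$ is
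$$
\int\psi^2\,dF^*_\epsilon\Big/\Big(\int\psi\,\psi_{k,k}\,dF^*_\epsilon\Big)^2,
$$
which equals $1/I(\epsilon)$ only if $\psi$ is proportional to $\psi_{k,k}$. It therefore meets the bound for at most one $\epsilon$. The MDPDE with $\beta>0$, whose score is $uf^\beta$, meets it for none.

Even Huber's estimator, tuned to the true $\epsilon$, exceeds the bound without symmetry. In the normal model, a distant point mass moves it by some $b>0$, and its variance becomes
$$
\frac{pE\psi_{k,k}^2(Z-b)+\epsilon k^2}{p^2P(|Z-b|<k)^2}.
$$
This equals $1/I(\epsilon)$ at $b=0$ and is strictly increasing in $b$.

Table \ref{TAB} gives some values for the normal model. The MDPDE rows use contamination split equally between $\pm\sqrt{2/\beta}$, where the sandwich variance is
$$
\frac{p(1+2\beta)^{-3/2}+2\epsilon e^{-2}/\beta}{\{p(1+\beta)^{-3/2}-\epsilon e^{-1}\}^2}.
$$
They are therefore lower bounds on the worst case. The range $0.3\le\beta\le0.5$ is the one recommended by \citet{Ghosh2015}.

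\begin{table}[h]
\centering
\caption{The normalized inflation factor $c(G)/A_\gamma$ in the normal model.}
\begin{tabular}{l|cccc}\hline
$\epsilon$ & 0 & 0.01 & 0.02 & 0.05\\ \hline
$T$, exact worst case & 1.000 & 1.065 & 1.116 & 1.256\\
MDPDE, $\beta=0.1$ & 1.013 & 1.069 & 1.128 & 1.324\\
MDPDE, $\beta=0.3$ & 1.086 & 1.129 & 1.175 & 1.328\\
MDPDE, $\beta=0.5$ & 1.193 & 1.241 & 1.291 & 1.459\\ \hline
\end{tabular}
\label{TAB}
\end{table}

The optimality does not extend to bias. At the normal model the influence function of $T$ is that of the mean, as full efficiency requires. The bias bound in Theorem \ref{THM:normal} is of order $\epsilon\sqrt{\log(1/\epsilon)}$, whereas the bias of the median is of order $\epsilon$.

\section{Concluding Remarks}
\label{SEC:conclusion}

For symmetric location models satisfying (F1) and (F2), one statistic has the efficiency of the LRT, the breakdown point of the median, and the least possible worst case inflation factor at every $\epsilon\le\epsilon_0$. Two features make this work. The clipping points are maximizers, so estimating them adds nothing to the variance bound. The identity (\ref{EQ:identity}) then reduces arbitrary contamination to contamination at infinity.

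We have not determined the largest possible $\epsilon_0$, and we do not claim that $0.05$ is sharp for the normal model. At a distribution that is not regular we bound the spread of the estimator, but do not assert a chi-square limit. Unknown scale and vector parameters are not covered.

\appendix
\section{The Conditions on the Model}
\label{App}

For the normal density, $u(x)=x$ and $u^2-2u'=u^2-2$. For $f(x)\propto\cosh(cx)^{-v}$ with $c,v>0$, we have $u(x)=vc\tanh(cx)$ and $u^2-2u'=(1+2/v)u^2-2vc^2$. So (F1) and (F2) hold for all these densities. The logistic corresponds to $v=2$ and the hyperbolic secant to $v=1$.

Under (F1), $f$ is log-concave and decays at least exponentially, $|u(x)|\le u'(0)|x|$, and $\int|u''|\le2u'(0)$. These bounds justify the integrations by parts above and the expansion of the $S$-divergence.

Since $f'=-uf$, differentiation gives $m'=-fu'/u^2$, and $m$ decreases from $\infty$ to $0$. As $u'/u^2$ is decreasing and $\bar F\le f/u$,
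$$
m(s)=\int_s^\infty\frac{fu'}{u^2}\le\frac{u'(s)}{u(s)^2}\bar F(s)\le-\frac{m'(s)}{u(s)}.
$$
Next, $\frac12-\tau=q(\frac12+m-f/u)=q(F-\frac12)$. Finally, $(\log q)'=-2qm'=2\tau u'/u$ and $\{\log(f/u)\}'=-u-u'/u$. Adding these gives the formula for $\kappa$ in (\ref{EQ:facts}).

\end{document}
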